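# Statistical Learning with Dependent Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with dependent stochastic feedback graphs, a loss vector and a graph are drawn jointly at each round. The graph is revealed after the learner has played, and determines which losses are seen. We determine the minimax regret of this problem, up to logarithmic factors, in terms of the statistical complexity of the losses. Suppose that the graphs have self-loops and expected independence number at most $\alpha$, and that the losses of the $K$ experts lie in a known class with fat-shattering dimension at most $d(\varepsilon)$. With no other assumption on the graphs, we give a computationally inefficient algorithm with pseudo-regret $\widetilde O(\inf_\varepsilon\{\varepsilon T+\alpha d(\varepsilon)/\varepsilon\}+\log K)$. The term $\log K$ disappears when the law of the graphs is known. Both terms are necessary in the worst case over such classes. We also show that dependence changes the exponent of the regret. For fixed $\alpha$, a known graph law and $d(\varepsilon)=\lceil\varepsilon^{-p}\rceil$, the minimax regret is $\widetilde\Theta(T^{(p+1)/(p+2)})$, whereas graphs that are independent of the losses always allow $\widetilde O(T^{\max\{1/2,\,1-1/p\}})$.

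## 1. Introduction

Feedback graphs (Mannor & Shamir, 2011) describe the side observations available in online learning: playing an expert reveals the losses of its out-neighbors. Cortes et al. (2020) introduced a model in which the graph and the losses are drawn i.i.d. over time but depend on each other arbitrarily. One of their motivations was statistical learning, where both are functions of the same random example. They argued that this dependence is the intrinsic difficulty of the model.

For $K$ experts with unrestricted losses, the worst-case rate does not reflect this difficulty. If the graphs have independence number $\alpha$, regret $\sqrt{\alpha T}$ times logarithms of $K$ and $T$ is achievable even against an adversary (Kocák et al., 2014; Alon et al., 2017), and a fixed graph already forces $\sqrt{\alpha T}$. Later work sharpened the logarithms (Eldowa et al., 2023), treated short horizons (Kocák & Carpentier, 2023), and studied random graphs independent of the losses (Esposito et al., 2022). In statistical learning, however, $K$ is exponentially large or infinite, and the right measure of complexity is the VC or fat-shattering dimension.

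Large expert classes have been handled when the problem has additional structure. Cesa-Bianchi et al. (2017) apply chaining to Lipschitz policies under one-sided feedback. Balcan et al. (2020) treat partition feedback for piecewise Lipschitz losses under a dispersion condition. If the losses are determined by an observed input and one of finitely many labels, one can also build a finite cover from the inputs and run an algorithm for finitely many experts.

This leaves two basic questions. Does a small dimension of the loss class suffice for learning, whatever the graphs are? And does dependence then have a price?

The first question is not settled by uniform convergence. In classical sampling designs, one inclusion indicator is shared by all functions (Han & Wellner, 2021). Here each expert has its own pattern of missing observations, and these patterns can be arbitrarily complex. Suppose all losses equal one and each graph splits the experts at random into two cliques. If $K$ is large enough, some expert is never observed and another is always observed. Importance-weighted estimates then fail to converge uniformly, although the loss class is trivial. Nor can the learner discretize the class in advance, since a suitable cover depends on loss vectors that it never sees in full.

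We answer both questions, for graphs with self-loops and a known loss class.

- Theorem 1 bounds the regret by a function of $\alpha$ and the fat-shattering dimension. For VC dimension $d$ it gives $\widetilde O(\sqrt{\alpha dT}+\log K)$. If the graph law is known, the bound does not involve $K$.
- Theorem 2 shows that both terms of the bound are necessary, up to logarithmic factors, for every dimension profile.
- Theorem 3 shows that, for fixed $\alpha$, independent graphs allow the rates that chaining gives under full information, apart from the same additive term. With two cliques per graph, changing only the coupling of graphs and losses can move the regret from $\widetilde O(\sqrt T)$ to $\Omega(T^{3/4})$.

Like Cortes et al. (2020), we impute missing losses, but we do so with vectors from the loss class. Our main tool is a combinatorial lemma showing that a small family of statistics captures everything the graphs can say about the losses. Its potential function adapts the disambiguation argument of Alon et al. (2021) for partial concept classes. The estimator is of minimum-distance type (Yatracos, 1985), and the outer loop is phased elimination, as in Buccapatnam et al. (2014) and Cohen et al. (2016).

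Section 2 describes the scenario and Section 3 the algorithm. Section 4 gives the upper and lower bounds, and Section 5 compares dependent and independent graphs. All proofs are in the appendices.

## 2. Learning Scenario

Let $\mathcal E$ be a set of $K$ experts and $\mathcal F\subseteq[0,1]^{\mathcal E}$ a closed set of loss vectors. The pairs $(G_t,\ell_t)$ are drawn i.i.d. from an unknown distribution. Here $\ell_t\in\mathcal F$, and $G_t$ is a directed graph on $\mathcal E$ with all self-loops. We write $N_t(\xi)$ for the out-neighborhood of $\xi$ in $G_t$.

At round $t$, the learner plays $I_t\in\mathcal E$. It then observes $G_t$ and the losses $\ell_t(\xi)$ for $\xi\in N_t(I_t)$. With $\mu(\xi)=\mathbb E[\ell_t(\xi)]$, the pseudo-regret is

$$R_T=\mathbb E\sum_{t=1}^T\mu(I_t)-T\inf_{\xi\in\mathcal E}\mu(\xi).$$

The independence number $\alpha(G)$ is the largest size of a set with no edge between distinct vertices. We assume that $\mathbb E[\alpha(G_t)]\le\alpha$.

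Vectors $f_1,\dots,f_k\in\mathcal F$ are *$\gamma$-shattered* if there are reals $v_i$ such that, for each $\sigma\in\{\pm1\}^k$, some expert $\xi$ has $\sigma_i(f_i(\xi)-v_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}_\gamma(\mathcal F)$. For binary losses it is at most the VC dimension. A *profile* of $\mathcal F$ is a non-increasing function $d:(0,1]\to\{1,2,\dots\}$ with $\mathrm{fat}_\gamma(\mathcal F)\le d(\gamma)$.

The learner knows $\mathcal F$, $d$, $\alpha$ and $T\ge4$. It may also know the marginal law of $G_t$, for instance when graphs are computed from inputs of known distribution. We set

$$\kappa=\ln K\ \text{ if the graph law is unknown},\qquad \kappa=0\ \text{ if it is known}.$$

The set $\mathcal E$ is finite, except that it may be countably infinite when the graph law is known and the graphs are undirected. Arbitrary choices are resolved lexicographically, which keeps them measurable. The notation $\widetilde O$ hides only absolute constants and powers of $\ln T$.

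## 3. Algorithm

Our algorithm, IMPUTE-ELIM, runs in phases and plays only experts from an active set $S$. Let $H_n=\sum_{j\le n}1/j$. In a phase of accuracy $\varepsilon$, let $n=n(\varepsilon)$ be the least positive integer with $n+1\ge12\alpha H_{n+1}/\varepsilon$, and let

$$m=\Big\lceil \frac{c_1\alpha\, d(\varepsilon/8)\ln^6T}{\varepsilon^2}+\frac{3\kappa}{\varepsilon}\Big\rceil ,\tag{1}$$

where $c_1$ is a large absolute constant. The phase has $2m$ rounds, numbered from 1.

At round $t$, the algorithm prepares a list $e_{t,1},\dots,e_{t,n}$ of active experts. The *rank* $J_t(\xi)$ of an active expert is the least $j$ with $\xi\in N_t(e_{t,j})$, or $n+1$ if there is none. Playing $e_{t,j}$ reveals the losses on the *cell* $\{\xi\in S:J_t(\xi)=j\}$. The *completion* $f_{t,j}$ is the lexicographically first vector of $\mathcal F$ that agrees with $\ell_t$ on this cell.

If the graph law is unknown, the list consists of $n$ independent draws from

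$$p_t(\xi)\ \propto\ \prod_{s<t}\Big(1+\frac{J_s(\xi)}{n+1}\Big),\qquad \xi\in S.\tag{2}$$

If the graph law is known, the list is drawn afresh from the distribution given by Lemma 2.

> **Algorithm 1: IMPUTE-ELIM**
>
> **Init:** $S\leftarrow\mathcal E$.
>
> **for** $r=1,2,\dots$, until $T$ rounds have been played:
> 1. Set $\varepsilon=2^{-r}$, and $n,m$ as above.
> 2. For $t=1,\dots,2m$, draw a list. Draw $\rho_t\in[n]$ with probabilities $\pi_j=1/(jH_n)$, and play $e_{t,\rho_t}$. Record the ranks $J_t$ and the completion $f_{t,\rho_t}$.
> 3. Set $S'=\{\xi\in S:\sum_{t\le2m}J_t(\xi)\le\varepsilon m(n+1)\}$.
> 4. Compute the estimates $\widehat\mu$ on $S'$ described below.
> 5. If $S'\ne\emptyset$, set $S\leftarrow\{\xi\in S':\widehat\mu(\xi)\le\inf_{S'}\widehat\mu+61\varepsilon\}$.

The estimates use the parameters

$$\delta=T^{-2},\qquad M_\gamma=\big\lceil e^{c_0d(\gamma/8)\ln^2T}\big\rceil,\qquad w_\gamma=2\ln(M_\gamma^2/\delta),\qquad x=w_\varepsilon\, nH_n,$$

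where $c_0$ is the constant of Lemma 1.

For each pair of rounds $\{2i-1,2i\}$, a fair coin sends one round to a batch $B_0$ and the other to a batch $B_1$. The algorithm partitions $S'$ into at most $M_\varepsilon$ *clusters*, on each of which every recorded completion from $B_0$ varies by at most $\varepsilon$. It picks one member $u_C$ of each cluster $C$.

Within $C$, the goal is to recover the array $a_{t,j}=f_{t,j}(u_C)$, for $t\in B_1$ and $j\in[n]$. Only one entry per round is known, but the array has the following structure with high probability.

**Definition 1.** An array $a$ is *$(M,x,\eta)$-regular* on $C$ if $C$ can be partitioned into at most $M$ parts $P$, each with a set $X_P$ of at most $x$ rounds, such that

$$|a_{t,J_t(\xi)}-a_{t,J_t(\xi')}|\le\eta$$

whenever $\xi,\xi'\in P$, $t\notin X_P$, and both ranks are at most $n$.

A *test* is a vector $\psi\in[n+1]^{B_1}$. Put $\langle\psi,a\rangle=\sum_{t\in B_1}a_{t,\psi_t}$, with $a_{t,n+1}=0$. This quantity has the unbiased estimate

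$$Z(\psi)=\sum_{t\in B_1}\frac{\mathbb I\{\rho_t=\psi_t\}}{\pi_{\rho_t}}\,f_{t,\rho_t}(u_C).$$

Let $\Psi_C$ be the family of tests given by Lemma 4 for $M=M_\varepsilon^2$, restricted to those with $\sum_t\psi_t\le\varepsilon m(n+1)$. The algorithm selects an $(M_\varepsilon,x,7\varepsilon)$-regular array $\widehat a$ with entries in $[0,1]$ such that

$$|\langle\psi,\widehat a\rangle-Z(\psi)|\le\varepsilon m\qquad\text{for all }\psi\in\Psi_C.\tag{3}$$

If there is none, it takes $\widehat a=0$. Finally, for $\xi\in C$ it sets $\widehat\mu(\xi)=\langle J(\xi),\widehat a\rangle/m$, where $J(\xi)=(J_t(\xi))_{t\in B_1}$.

## 4. Theoretical Guarantees

Our main result holds for any dependence between graphs and losses. Define

$$\mathcal R_{\rm dep}=\inf_{0<\varepsilon\le1}\Big\{\varepsilon T+\frac{\alpha\,d(\varepsilon)}{\varepsilon}\Big\}.$$

**Theorem 1.** *In the scenario of Section 2, IMPUTE-ELIM satisfies*

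$$R_T=\widetilde O(\mathcal R_{\rm dep}+\kappa).$$

*If $\mathcal E$ is finite and every suboptimal expert has gap at least $\Delta>0$, it also satisfies $R_T=\widetilde O\big(\alpha\,d(\Delta/2000)/\Delta+\kappa\big)$.*

For VC dimension $d\ge1$, the two bounds are $\widetilde O(\sqrt{\alpha dT}+\kappa)$ and $\widetilde O(\alpha d/\Delta+\kappa)$. Since $\mathrm{fat}_\gamma\le\log_2K$ always holds, the theorem recovers the known rate $\sqrt{\alpha T\log K}$ up to powers of $\ln T$. It improves on that rate when the dimension is much smaller than $\log K$.

### 4.1. Sketch of the Pseudo-regret Analysis

The lists ensure that the best expert has average rank $\widetilde O(\alpha)$. The weights $1/\pi_j$ along its cells are therefore $\widetilde O(\alpha)$ on average (Lemma 2).

Experts in one cluster agree on most completions, including those that were never observed (Lemma 3). Hence, in most rounds, the loss of $\xi\in C$ is close to $a_{t,J_t(\xi)}$. What remains is to estimate $\langle J(\xi),a\rangle$ uniformly in $\xi$, although the vectors $J(\xi)$ may be exponentially many in $m$.

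To see why this is possible, take two cells and binary losses. In a round where the two cells have the same value, it does not matter which cell contains $\xi$. In the other rounds, the cells reproduce the losses, and so they inherit their small dimension. The learner does not know which rounds are of which kind. Lemma 4 constructs a single family of $\exp(\widetilde O(d))$ tests that works for every possibility. Matching these tests then gives uniformly accurate estimates (Proposition 1).

### 4.2. Lower Bounds

Neither term of Theorem 1 can be improved by more than logarithmic factors.

**Theorem 2.**

*(a) For every integer $\alpha\ge2$, every profile $d$ and every $T$, there are a finite expert set, a class $\mathcal F$ with profile $d$, and a law on graphs with independence number $\alpha$, with the following property. Every algorithm, even one that knows this law, has $R_T=\Omega(\min\{T,\mathcal R_{\rm dep}\})$ for some joint distribution with this graph law.*

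*(b) For every $K\ge2$ and $T\ge4$, there is a class of VC dimension at most one with the following property. If the graph law is unknown, every algorithm has*

$$R_T\ge\tfrac12\big\lfloor\min\{T/4,\ \ln K/\ln T\}\big\rfloor$$

*for some distribution whose graphs are unions of at most two cliques.*

Part (a) adapts the usual contextual bandit construction (Agarwal et al., 2012). We add a noisy baseline shared by all experts, as Gerchinovitz & Lattimore (2016) do for bandits. Its graphs are the agreement graphs of Cortes et al. (2020), in which two experts are adjacent when they predict the same label. Part (b) shows that an infinite class cannot in general be learned without some knowledge of the graphs.

## 5. The Price of Dependence

Theorem 1 uses the dimension at a single scale. Under full information, chaining (Dudley, 1967) discounts the dimension at scale $\gamma$ by $\gamma^2$. We show that this discount survives when the graphs are independent of the losses. Define

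$$\Lambda(\varepsilon)=\sup_{\varepsilon\le\gamma\le1}\gamma^2d(\gamma),\qquad \mathcal R_{\rm ind}=\inf_{0<\varepsilon\le1}\Big\{\varepsilon T+\frac{\alpha^2\Lambda(\varepsilon)}{\varepsilon}\Big\}.$$

**Theorem 3.** *In the scenario of Section 2, there is an algorithm with $R_T=\widetilde O(\mathcal R_{\rm ind}+\kappa)$ whenever $G_t$ is independent of $\ell_t$.*

We do not claim that the factor $\alpha^2$ is optimal. For fixed $\alpha\ge2$ and a known graph law, Theorems 1 to 3 give the following worst-case rates, up to powers of $\ln T$.

| Profile $d(\gamma)$ | Dependent graphs (tight) | Independent graphs (upper bound) |
|---|---|---|
| constant | $T^{1/2}$ | $T^{1/2}$ |
| $\lceil\gamma^{-p}\rceil$, $0<p\le2$ | $T^{(p+1)/(p+2)}$ | $T^{1/2}$ |
| $\lceil\gamma^{-p}\rceil$, $p>2$ | $T^{(p+1)/(p+2)}$ | $T^{1-1/p}$ |

Both exponents are familiar from nonparametric online learning, where they arise without and with chaining (Cesa-Bianchi et al., 2017). Here the coupling alone decides between them.

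**Corollary 1.** *For every $T\ge4$ there are a loss class, a law on unions of two cliques, and a family of loss distributions with the following property. Regret $\widetilde O(\sqrt T)$ is achievable over the family if graphs and losses are drawn independently. Under another coupling of the same marginals, every algorithm has regret $\Omega(T^{3/4})$ on some member of the family.*

## 6. Conclusion

For graphs with self-loops, the independence number and the fat-shattering dimension determine the worst-case regret under arbitrary dependence, up to logarithmic factors. The number of experts contributes only an additive logarithm, and only when the graph law is unknown. Dependence does not change the worst-case rate in $T$ for classes of bounded dimension, but it costs a polynomial factor for nonparametric classes.

Our algorithms are not computationally efficient. Finding efficient versions is open, as are the optimal power of $\alpha$ in Theorem 3 and the extension to graphs without self-loops.

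## A. Proofs for the Pseudo-regret Bound of IMPUTE-ELIM

Fix an expert $\xi^*$ with $\mu(\xi^*)\le\inf\mu+1/T$, taken to be a minimizer when $\mathcal E$ is finite. We analyze one phase, conditionally on the earlier phases. Estimates are needed only in phases that are completed. For these, $2m\le T$, so (1) gives

$$\varepsilon\ge T^{-1/2},\qquad \alpha/\varepsilon\le T,\qquad n=O(\alpha\varepsilon^{-1}\ln T),\qquad H_n=O(\ln T).$$

We use the following covering bound (Alon et al., 1997, Lemma 3.5). If $\mathrm{fat}_{\eta/4}\le k$ with $k\ge1$, then the experts, viewed as functions on any $L\ge2$ vectors of $\mathcal F$, have a sup-norm cover of radius $\eta$ and size $\exp(O(k\ln^2(L/\eta)))$. Taking $\eta=\gamma/2$ gives the next lemma.

**Lemma 1.** *There is an absolute constant $c_0\ge1$ such that, for $1/T\le\gamma\le1$ and any $2m(n+1)$ vectors of $\mathcal F$, the set $\mathcal E$ has a partition into at most $M_\gamma$ parts on which each of these vectors varies by at most $\gamma$.*

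In particular, the clusters of Section 3 exist.

### A.1. Bounding the Ranks

**Lemma 2.** *If the graph law is known, there is a distribution over lists from $S$ under which $\mathbb E[J_t(\xi)]\le2\alpha H_{n+1}$ for all $\xi\in S$. Whether or not the law is known, if $\xi^*\in S$, $n=n(\varepsilon)$ and $m\ge3(\kappa+\ln(1/\delta))/\varepsilon$, then with probability at least $1-\delta$,*

$$\sum_{t\le2m}J_t(\xi^*)\le\varepsilon m(n+1).$$

*Proof.* Let $S$ be finite. Fix a graph $G$, and draw $e_0,\dots,e_k$ independently from any distribution $p$ on $S$. Consider the indices $i$ such that $e_i$ is not an out-neighbor of any $e_j$ with $j\ne i$. The corresponding experts are distinct, because of the self-loops, and they form an independent set. By symmetry, $0$ is such an index with probability at most $\alpha(G)/(k+1)$. Summing over $k=0,\dots,n$ gives

$$\mathbb E[J_t(\xi)]\le\alpha H_{n+1}\qquad\text{when $\xi$ and the list are i.i.d. from }p.\tag{4}$$

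Since $p$ is arbitrary, the minimax theorem gives the first claim.

Now let $S$ be countable and the graphs undirected. We build the list greedily. Let $U_k(\xi)$ be the probability that $\xi$ is adjacent to none of $e_1,\dots,e_k$, and let $u_k=\sup_{\xi\in S}U_k(\xi)$. Choose $e_{k+1}$ with $U_k(e_{k+1})\ge u_k/2$. In any graph, the list members adjacent to none of their predecessors form an independent set. Hence $\sum_{j\le k}u_j/2\le\alpha$. As $u_j$ is non-increasing, $u_k\le2\alpha/(k+1)$, and the first claim follows again by summation.

For the second claim, let $g_t=J_t/(n+1)\in[0,1]$. Put $W_t=\sum_\xi\prod_{s\le t}(1+g_s(\xi))$, where the sum is over $S$ if the law is unknown and over $\{\xi^*\}$ if it is known. Then $W_0\le e^\kappa$. By (2) and (4), or by the first claim, the choice of $n$ gives

$$\mathbb E[W_t\mid\text{past}]\le(1+\varepsilon/6)\,W_{t-1}.$$

Use Markov's inequality and $1+g\ge2^g$. With probability at least $1-\delta$,

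$$(\ln2)\sum_tg_t(\xi^*)\le\kappa+\varepsilon m/3+\ln(1/\delta)\le2\varepsilon m/3 .$$

Since $\ln2>2/3$, the claim follows. $\square$

### A.2. Agreement on Unobserved Completions

**Lemma 3.** *Fix vectors $f_{t,j}$, for $t\le2m$ and $j\le n$, and a partition of $\mathcal E$ into at most $M_\gamma$ parts on which each of them varies by at most $\gamma$. Draw the indices $\rho_t$ independently from any distribution $\pi$, and draw the batches as in Section 3. With probability at least $1-\delta$, the following holds for all parts $P$ and $Q$.*

*Suppose that some $\xi\in P$ and $\xi'\in Q$ satisfy $|f_{t,\rho_t}(\xi)-f_{t,\rho_t}(\xi')|\le\gamma$ for all $t\in B_0$. Then there is a set $F$ of pairs $(t,j)$, with $\sum_{(t,j)\in F}\pi_j\le w_\gamma$, such that for $(t,j)\notin F$ the values of $f_{t,j}$ on $P$ and on $Q$ differ by at most $3\gamma$.*

*Proof.* Let $F$ consist of the pairs $(t,j)$ for which every value of $f_{t,j}$ on $P$ differs from every value on $Q$ by more than $\gamma$. Outside $F$, the bound $3\gamma$ follows from the triangle inequality.

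The hypothesis implies that $(t,\rho_t)\notin F$ for all $t\in B_0$. In each pair of rounds, the round sent to $B_0$ has $(t,\rho_t)\in F$ with probability equal to half the $\pi$-weight of $F$ in these two rounds. These events are independent across pairs. So if $F$ has weight above $w_\gamma$, the hypothesis has probability at most $e^{-w_\gamma/2}=\delta/M_\gamma^2$. A union bound over $(P,Q)$ completes the proof. $\square$

### A.3. A Universal Family of Tests

The next lemma is deterministic. Let $\lambda=\lceil\log_2(2m(n+1)^2)\rceil$.

**Lemma 4.** *Let $C$ be a nonempty set with rank vectors $J(\xi)\in[n+1]^m$, and let $M\ge2$. There is a family $\Psi$ of tests, depending only on these vectors and on $M$, with $\ln|\Psi|=O(\lambda^2\ln M)$ and the following property.*

*For all $x>0$ and $\eta\ge0$, every $(M,x,\eta)$-regular array $a$, and every $\xi\in C$, some $\psi\in\Psi$ satisfies $\psi\le J(\xi)$ coordinatewise and*

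$$\#\{t:\ J_t(\xi)\le n,\ \ |a_{t,\psi_t}-a_{t,J_t(\xi)}|>\eta\}\le4\lambda x.\tag{5}$$

*Proof.* Let $D=\lceil2\log_2M\rceil$ and $L=\lambda D+1$.

*The potential.* A *split* is a triple $(t,j,j')$ with $1\le j<j'\le n+1$. A nonempty set $V\subseteq C$ *shatters* a set of splits if they lie in distinct rounds and every choice of one rank from each split is realized by a member of $V$. A set of splits is *free* if $C$ shatters no $D+1$ of its elements.

A *state* is a pair $(V,\mathcal H)$, where $V\subseteq C$ and $\mathcal H$ is a set of splits. Define

$$\mathcal S(V,\mathcal H)=\{\Sigma:\ V\text{ shatters }\Sigma,\ \ \mathcal H\cup\Sigma\text{ is free}\},\qquad\Phi(V,\mathcal H)=|\mathcal S(V,\mathcal H)|.$$

Each such $\Sigma$ has at most $D$ elements, and there are fewer than $2^\lambda$ splits. Thus $\Phi(C,\emptyset)\le2^{\lambda D}$. If $V$ is nonempty and $\mathcal H$ is free, then $\emptyset\in\mathcal S(V,\mathcal H)$, so $\Phi(V,\mathcal H)\ge1$.

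*The tests.* Let $V_{t,j}=\{\xi\in V:J_t(\xi)=j\}$. Call $j$ *heavy* at $t$ if $\Phi(V_{t,j},\mathcal H)>\Phi(V,\mathcal H)/2$. The test of a state takes $\psi_t$ to be the smallest heavy rank at $t$, or $1$ if there is none. A *move* is specified by a pair $(t,j')$ and is of one of two kinds.

1. If $j'$ is not heavy at $t$, go to $(V_{t,j'},\mathcal H)$.
2. If $j'$ is heavy at $t$ and $j'>\psi_t$, go to $(V_{t,j'},\mathcal H\cup\{s\})$, where $s=(t,\psi_t,j')$.

Let $\Psi$ consist of the tests of all states reachable from $(C,\emptyset)$ in fewer than $L$ moves. Then $|\Psi|\le2^{\lambda L}$, which is the claimed size.

*Every move at least halves $\Phi$.* For the first kind this is the definition of heavy. For the second kind, let

$$\mathcal A=\mathcal S(V_{t,\psi_t},\mathcal H),\qquad\mathcal B=\mathcal S(V_{t,j'},\mathcal H\cup\{s\}).$$

Both families lie in $\mathcal S(V,\mathcal H)$, and none of their members has a split in round $t$. If $\Sigma\in\mathcal A\cap\mathcal B$, then $V$ shatters $\Sigma\cup\{s\}$, and $\mathcal H\cup\Sigma\cup\{s\}$ is free. So $\Sigma\cup\{s\}$ is a further member of $\mathcal S(V,\mathcal H)$. It follows that

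$$\Phi(V,\mathcal H)\ge|\mathcal A\cup\mathcal B|+|\mathcal A\cap\mathcal B|=|\mathcal A|+|\mathcal B|.$$

Since $\psi_t$ is heavy, $|\mathcal B|<\Phi(V,\mathcal H)/2$.

*Existence of a good test.* Suppose that no test in $\Psi$ works for $a$ and $\xi$. Starting from $(C,\emptyset)$, make $L$ moves of the form $(t,J_t(\xi))$, as follows.

If $J_t(\xi)$ is not heavy for some $t$, make a move of the first kind. Otherwise the current test satisfies $\psi\le J(\xi)$, so the set in (5) has more than $4\lambda x$ rounds. Each of these rounds has $\psi_t<J_t(\xi)\le n$. Choose one uniformly at random and make a move of the second kind.

After $L$ moves, $\Phi<1$ and $\xi\in V$, so $\mathcal H$ is not free. Hence $C$ shatters some $D+1$ splits of $\mathcal H$. By construction, each of them satisfies $j,j'\le n$ and $|a_{t,j}-a_{t,j'}|>\eta$. Choose $2^{D+1}$ experts that realize the different choices of ranks.

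Consider the partition in Definition 1. Two of the chosen experts that lie in the same part $P$ must have the same rank at every one of these splits with $t\notin X_P$. Let $Y_P$ count the moves of the second kind made in rounds of $X_P$. Then $P$ contains at most $2^{Y_P}$ of the chosen experts, so

$$2^{D+1}\le\sum_P2^{Y_P}.$$

Each move increases $Y_P$ with conditional probability at most $1/(4\lambda)$. Therefore

$$\mathbb E\,2^{Y_P}\le\Big(1+\frac1{4\lambda}\Big)^L\le e^{(D+1)/4}\le2^{(D+1)/2}.$$

Taking expectations gives $2^{(D+1)/2}\le M$, which contradicts the choice of $D$. $\square$

### A.4. Accuracy of the Estimates

**Proposition 1.** *In a completed phase, with probability at least $1-3\delta$, every $\xi\in S'$ satisfies $|\widehat\mu(\xi)-\mu(\xi)|\le30\varepsilon$.*

*Proof.* Write $M=M_\varepsilon$ and $b=(n+1)H_n=O(\alpha\varepsilon^{-1}\ln^2T)$. We have $\lambda=O(\ln T)$ and $\ln M=O(d(\varepsilon/8)\ln^2T)$. For $c_1$ large enough, (1) therefore gives, for every cluster $C$,

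$$\varepsilon m\ge8\lambda x,\qquad\varepsilon m\ge3b\ln\big(2M(1+|\Psi_C|)/\delta\big).\tag{6}$$

Condition on all graphs, losses and lists of the phase. This fixes $S'$, the ranks, and all completions $f_{t,j}$, observed or not. The lists do not depend on the indices $\rho_t$ or on the coins, so these keep their original distribution. By Lemma 1, fix a partition into at most $M$ parts on which every $\ell_t$ and every $f_{t,j}$ varies by at most $\varepsilon$.

*The true array is regular.* Assume the event of Lemma 3 with $\gamma=\varepsilon$. Let $C$ be a cluster, and let $a_{t,j}=f_{t,j}(u_C)$. For a part $P$ that meets $C$, apply the lemma to $P$ and the part containing $u_C$. Let $X_P$ be the set of rounds that occur in $F$. Since $\pi_j\ge1/(nH_n)$, we have $|X_P|\le x$.

Take $\xi\in P\cap C$ and $t\in B_1\setminus X_P$ with $j=J_t(\xi)\le n$. Then $f_{t,j}(\xi)=\ell_t(\xi)$, and so

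$$|a_{t,J_t(\xi)}-\ell_t(\xi)|\le3\varepsilon.\tag{7}$$

As $\ell_t$ varies by at most $\varepsilon$ on $P$, the array $a$ is $(M,x,7\varepsilon)$-regular on $C$.

*The true array passes the tests.* Condition also on the coins and on $(\rho_t)_{t\in B_0}$. This fixes the clusters, the experts $u_C$ and the families $\Psi_C$. For $\psi\in\Psi_C$, the statistic $Z(\psi)$ has mean $\langle\psi,a\rangle$ and is a sum of independent terms in $[0,b]$. Its variance is at most $H_n\sum_t\psi_t\le\varepsilon mb$. Bernstein's inequality gives

$$\mathbb P\big(|Z(\psi)-\langle\psi,a\rangle|>\varepsilon m\big)\le2e^{-3\varepsilon m/(8b)}.$$

By (6) and a union bound, with probability at least $1-\delta$ the true array satisfies (3) in every cluster.

*From tests to experts.* On these two events, a regular array $\widehat a$ satisfying (3) exists. The difference $e=\widehat a-a$ has entries in $[-1,1]$, and $|\langle\psi,e\rangle|\le2\varepsilon m$ for all $\psi\in\Psi_C$. Taking the common refinement of the two partitions shows that $e$ is $(M^2,2x,14\varepsilon)$-regular.

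Fix $\xi\in C$, and let $\psi$ be the test that Lemma 4 provides for $e$ and $\xi$. Since $\psi\le J(\xi)$ and $\xi\in S'$, this test belongs to $\Psi_C$. We compare $e_{t,\psi_t}$ with $e_{t,J_t(\xi)}$ in three groups of rounds.

- At most $\varepsilon m$ rounds have $J_t(\xi)=n+1$, because $\xi\in S'$. There the difference is at most $1$.
- At most $8\lambda x\le\varepsilon m$ rounds lie in the set (5). There the difference is at most $2$.
- In all other rounds the difference is at most $14\varepsilon$.

Hence $|\langle J(\xi),e\rangle|\le(2+1+2+14)\varepsilon m=19\varepsilon m$. By (7),

$$\Big|\langle J(\xi),a\rangle-\sum_{t\in B_1}\ell_t(\xi)\Big|\le3\varepsilon m+x+\varepsilon m\le5\varepsilon m.$$

So $\widehat\mu(\xi)$ is within $24\varepsilon$ of the average loss of $\xi$ over $B_1$.

*From averages to means.* Without the conditioning, the $m$ loss vectors of $B_1$ are i.i.d. By symmetrization, Lemma 1 and Hoeffding's inequality, all their averages are within $6\varepsilon$ of $\mu$, except with probability $4Me^{-m\varepsilon^2/2}\le\delta$. $\square$

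### A.5. Proof of Theorem 1

At most $O(\ln T)$ phases are started. With probability $1-O(\delta\ln T)$, the events of Lemma 2 and Proposition 1 hold in all completed phases. The complementary event contributes $O(1)$ to the regret.

On the good event, $\xi^*$ is never eliminated. Indeed, if it is active then it belongs to $S'$, and since $1/T\le\varepsilon$,

$$\widehat\mu(\xi^*)\le\mu(\xi)+31\varepsilon\le\widehat\mu(\xi)+61\varepsilon\qquad\text{for all }\xi\in S'.$$

Every survivor satisfies $\mu(\xi)\le\mu(\xi^*)+121\varepsilon\le\inf\mu+122\varepsilon$. Thus each expert played in phase $r$ has gap at most $244\,\varepsilon_r$, where $\varepsilon_r=2^{-r}$.

Fix $\varepsilon\le1/8$. The phases with $\varepsilon_r<8\varepsilon$ cost $O(\varepsilon T)$ in total. By (1), each other phase costs

$$\widetilde O\big(\alpha\,d(\varepsilon_r/8)/\varepsilon_r+\kappa\big)\le\widetilde O\big(\alpha\,d(\varepsilon)/\varepsilon+\kappa\big).$$

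For $\varepsilon>1/8$, the bound $R_T\le8\varepsilon T$ is trivial. This proves the first claim.

For the second claim, phases with $244\,\varepsilon_r<\Delta$ play only optimal experts. Every other phase has $\varepsilon_r/8\ge\Delta/2000$, and so costs $\widetilde O(\alpha\,d(\Delta/2000)/\Delta+\kappa)$. $\square$

## B. Proofs of the Lower Bounds

### B.1. Proof of Theorem 2(a)

*Construction.* Let $D\ge1$ be an integer, and let

$$0<\varepsilon\le\tfrac1{80}\min\big\{1,\sqrt{\alpha D/T}\big\}.\tag{8}$$

The experts are all maps $\xi:[D]\to[\alpha]$. One of them, $y$, is hidden. At each round, an input $z$ is drawn uniformly from $[D]$. A baseline $\beta$ is drawn independently from the density $g(u)=4\sin^2(2\pi u)$ on $[0,1/2]$. The losses are

$$\ell(\xi)=\beta+\varepsilon\,\mathbb I\{\xi(z)\ne y(z)\}.$$

Two experts are adjacent when they agree on $z$. The graph is a union of $\alpha$ cliques, and its law does not depend on $y$.

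Let $\mathcal F$ contain all vectors of this form. Each takes two values at distance $\varepsilon$, so $\mathrm{fat}_\gamma=0$ for $\gamma>\varepsilon/2$. Two vectors with the same $z$ cannot be shattered, since their sets of low-loss experts are equal or disjoint. Hence $\mathrm{fat}_\gamma\le D$ for all $\gamma$.

*Regret.* The feedback amounts to $z_t$ and the loss of the action $I_t(z_t)$. The regret is $\varepsilon$ times the expected number of *mistakes*, that is, rounds with $I_t(z_t)\ne y(z_t)$. Draw $y$ uniformly, and condition on the sequence of inputs.

Fix an input $z$ that occurs $\tau\le1+2T/D$ times, and fix $y$ on the other inputs. Let $\mathbb P_i$ be the law of the interaction when $y(z)=i$. Let $\mathbb P_0$ be its law when all actions at $z$ have loss $\beta+\varepsilon$. Let $n_i$ count the plays of action $i$ at $z$, and put $\sigma=\lfloor3\tau/(2\alpha)\rfloor$. Since $\sum_in_i=\tau$, the average over $i$ of $\mathbb P_0(n_i>\sigma)$ is at most $2/3$.

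Generate the observations of each input-action pair in advance. The event $\{n_i>\sigma\}$ depends only on the first $\sigma$ observations of $(z,i)$ and on variables that have the same law under $\mathbb P_0$ and $\mathbb P_i$. Moreover,

$$\|\sqrt g-\sqrt{g(\cdot-\varepsilon)}\|_2\le\varepsilon\|(\sqrt g)'\|_2=2\pi\varepsilon .$$

Total variation is at most this Hellinger distance, whose square is subadditive over products. So the two probabilities of the event differ by at most $2\pi\varepsilon\sqrt\sigma$. By (8),

$$\sigma\le1+\frac{3T}{\alpha D}\le\frac4{(80\varepsilon)^2},$$

and the difference is below $1/6$.

With probability at least $1/6$, therefore, the correct action is played at most $\sigma\le3\tau/4$ times at $z$. This gives at least $\tau/24$ expected mistakes at $z$. By Markov's inequality, the input of any given round occurs at most $1+2T/D$ times with probability at least $1/2$. Summing over inputs, we obtain for some $y$

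$$R_T\ge\varepsilon T/48.\tag{9}$$

*Choice of parameters.* Let $\varepsilon_0=\sup\{\gamma\in(0,1]:\gamma^2T\le\alpha d(\gamma)\}$. For $\gamma>\varepsilon_0$ we have $\alpha d(\gamma)/\gamma<\gamma T$. Hence $\min\{T,\mathcal R_{\rm dep}\}\le2\varepsilon_0T$.

Take $D=d(\varepsilon_0/2)$ and $\varepsilon=\varepsilon_0/160$. Monotonicity of $d$ gives $(\varepsilon_0/2)^2T\le\alpha D$, so (8) holds. It also gives $D\le d(\gamma)$ for $\gamma\le\varepsilon/2$, so $d$ is a profile of $\mathcal F$. Now (9) proves the claim. $\square$

### B.2. Proof of Theorem 2(b)

Let $\mathcal F$ consist of the binary vectors with exactly one zero. Its VC dimension is at most one. A uniformly chosen expert $\xi^*$ always has loss zero. The graph $G_t$ consists of a clique $A_t$ and the complementary clique. The set $A_t$ contains $\xi^*$, and contains each other expert independently with probability $1/T$. We reveal $A_t$ after round $t$.

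Run the learner on these graphs with all losses equal to one. This run coincides with the true one until the first round in which $I_t\in A_t$. In this run, given the learner's information before round $t$, the expert $\xi^*$ is uniform on $Q_t=\bigcap_{s<t}A_s$.

The size of $Q_t$ is $1+\mathrm{Bin}(K-1,T^{1-t})$, so $\mathbb E[1/|Q_t|]\le T^{t-1}/K$. For $t\le\ln K/\ln T$, it follows that

$$\mathbb P(I_t\in A_t)\le T^{t-1}/K+1/T\le2/T.$$

With probability at least $1/2$, the learner thus misses $A_t$ in each of the first $\lfloor\min\{T/4,\ln K/\ln T\}\rfloor$ rounds. Each miss costs one. $\square$

## C. Proofs for Independent Graphs

### C.1. Proof of Theorem 3

We keep the phases and the elimination rule of Algorithm 1, and change the sampling and the estimates. In phase $r$, let $\varepsilon=2^{-r}$ and $\Lambda=\Lambda(\varepsilon/8)\ge1$. Set

$$n=n(1/2),\qquad m=\big\lceil c_1\alpha^2\Lambda\,\varepsilon^{-2}\ln^6T+6\kappa\big\rceil,\qquad s=\frac m{4n},\qquad q=\frac{s^2}{4m}.$$

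In a completed phase, $r=O(\ln T)$ and $n=O(\alpha\ln T)$. Hence $q\ge c_2\Lambda\varepsilon^{-2}\ln^4T$, where $c_2$ can be made arbitrarily large through $c_1$. With $\gamma_k=2^{-k}$, the definition of $\Lambda$ gives, for $0\le k\le r$,

$$\gamma_k^2\ln M_{\gamma_k}=O(\Lambda\ln^2T),\qquad \ln M_{\gamma_k}=O(\Lambda\varepsilon^{-2}\ln^2T).\tag{10}$$

*Sampling.* Draw the lists and batches as before, but take $\rho_t$ uniform on $[n]$. Let $A_t=N_t(I_t)$, and let $f_t$ be the completion of $\ell_t$ from $A_t$. Within a phase, the sets $A_t$ depend only on the graphs and on private randomness. They are therefore independent of the losses of the phase. Define

$$O_\xi=\{t\in B_1:\xi\in A_t\},\qquad S'=\{\xi\in S:|O_\xi|\ge s\}.$$

Apply Lemma 2 with accuracy $1/2$. With probability at least $1-\delta$, the expert $\xi^*$ has rank at most $n$ in at least $m/2$ rounds of $B_1$. In each of them it is observed with probability at least $1/n$. A Chernoff bound gives $\xi^*\in S'$ with probability at least $1-2\delta$.

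*Chains.* For $k=0,\dots,r$, partition $S'$ into at most $M_{\gamma_k}$ clusters on which the completions from $B_0$ vary by at most $\gamma_k$. In each cluster, select representatives greedily. As long as some member $\xi$ has at least $s/2$ rounds of $O_\xi$ outside the sets $O_u$ of the representatives selected so far, select $\xi$.

At most $2m/s=8n$ representatives are selected per cluster. At the end, each member $\xi$ has at least $s/2$ rounds covered by them. So $\xi$ shares at least $s^2/(4m)=q$ rounds with some representative, which we call its level-$k$ parent. Let $U_k$ be the set of level-$k$ representatives. Then $|U_k|\le8nM_{\gamma_k}$.

Given $\xi\in S'$, set $\xi_{r+1}=\xi$, and let $\xi_k$ be the level-$k$ parent of $\xi_{k+1}$. With $O^k=O_{\xi_{k+1}}\cap O_{\xi_k}$, define

$$\widehat\mu(\xi)=\frac1{|O_{\xi_0}|}\sum_{t\in O_{\xi_0}}\ell_t(\xi_0)+\sum_{k=0}^r\frac1{|O^k|}\sum_{t\in O^k}\big(\ell_t(\xi_{k+1})-\ell_t(\xi_k)\big).$$

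The chains are determined by the sets $A_t$, the coins, and the losses in $B_0$. Given these, the losses in $B_1$ are still i.i.d. with mean $\mu$. The sum telescopes in expectation, so $\widehat\mu(\xi)$ is conditionally unbiased. This step, and the symmetrization below, use the independence of graphs and losses.

*Increments.* Condition on the sets $A_t$ and on the losses. Apply Lemma 3 to the vectors $f_t$, with a single index $j$, at each scale $\gamma_0,\dots,\gamma_r$. With probability at least $1-(r+1)\delta$, for all $i\le k$, any two members of a level-$k$ cluster have completions differing by more than $3\gamma_i$ in at most $w_{\gamma_i}$ rounds.

On $O^k$, the completions equal the true losses of both $\xi_{k+1}$ and $\xi_k$. Grouping the differences by dyadic size gives, for every chain and every $k$,

$$\sum_{t\in O^k}\big(\ell_t(\xi_{k+1})-\ell_t(\xi_k)\big)^2\le9\gamma_k^2|O^k|+\Gamma,\qquad\Gamma=36\sum_{i=1}^r\gamma_i^2w_{\gamma_i}=O(\Lambda\ln^3T).\tag{11}$$

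*Symmetrization.* Replace the losses in $B_1$ by independent copies $\ell'_t$, and let $\widehat\mu'$ be the resulting estimate. The chains are unchanged, and (11) holds for the copies with the same probability.

For link $k$ of a chain, let $Y_t$ be the increment under $\ell_t$ minus the increment under $\ell'_t$. Let $\overline Y$ be its average over $O^k$. When (11) holds for both samples,

$$\sum_{t\in O^k}Y_t^2\le4\big(9\gamma_k^2|O^k|+\Gamma\big).$$

For $k=r$, the Cauchy–Schwarz inequality gives $|\overline Y|\le2\sqrt{9\varepsilon^2+\Gamma/q}\le7\varepsilon$, simultaneously for all $\xi\in S'$.

For $k<r$, the link is determined by $\xi_{k+1}\in U_{k+1}$. Given the chains, the $Y_t$ are independent and symmetric. Hence $|\sum Y_t|^2\le2v\sum Y_t^2$ except with probability $2e^{-v}$. Take $v=\ln(16nM_{\gamma_{k+1}}/\delta)$ and a union bound over $U_{k+1}$. By (10),

$$\overline Y^{\,2}\le8v\Big(\frac{9\gamma_k^2}q+\frac\Gamma{q^2}\Big)=O\Big(\frac{\Lambda\ln^2T}q+\frac{\Lambda^2\ln^5T}{\varepsilon^2q^2}\Big)\le\frac{\varepsilon^2}{r^2}$$

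for $c_2$ large enough. Finally, by Hoeffding's inequality and a union bound over $U_0$, the first terms of $\widehat\mu$ and $\widehat\mu'$ differ by at most $\varepsilon$ with probability at least $1-\delta$.

Altogether, $\sup_{S'}|\widehat\mu-\widehat\mu'|\le9\varepsilon$ with probability $1-O(r\delta)$. This supremum is always $O(r)$. Since $\widehat\mu'$ has conditional mean $\mu$, Jensen's inequality gives

$$\mathbb E\Big(\sup_{S'}|\widehat\mu-\mu|-9\varepsilon\Big)_+\le\mathbb E\Big(\sup_{S'}|\widehat\mu-\widehat\mu'|-9\varepsilon\Big)_+=O(r^2\delta).$$

By Markov's inequality and $\varepsilon\ge T^{-1/2}$, all estimates are within $10\varepsilon$ of $\mu$ except with probability $\widetilde O(T^{-3/2})$.

*Regret.* The argument of Appendix A.5 now applies. Phase $r$ costs $\widetilde O(\alpha^2\Lambda(\varepsilon_r/8)/\varepsilon_r+\kappa)$, and $\Lambda(\cdot)$ is non-increasing. This gives $R_T=\widetilde O(\mathcal R_{\rm ind}+\kappa)$. $\square$

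### C.2. Proof of Corollary 1

Use the construction of Appendix B.1 with $\alpha=2$, $D=\lceil\sqrt T\rceil$ and $\varepsilon=T^{-1/4}/80$. Condition (8) holds, so (9) gives regret $\Omega(T^{3/4})$.

Now generate the graph from an independent copy of the input $z$. This changes neither marginal. The class has the profile $d(\gamma)=D$ for $\gamma\le\varepsilon/2$ and $d(\gamma)=1$ otherwise. Since $\varepsilon^2D/4\le1$, we have $\Lambda(\cdot)=1$. Moreover, $\kappa\le D\ln2=O(\sqrt T)$. Theorem 3 therefore gives regret $\widetilde O(\sqrt T)$, whether or not the graph law is known. $\square$
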